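\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,epigraph}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\NNN}{\mathcal{N}}
\newcommand{\ZZ}{\mathbf{Z}}
\DeclareMathOperator{\LB}{LB}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{How much has to be forgotten\\ in statistical hypothesis testing?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\epigraph{In the practical use of our intellect, forgetting is as important
  a function as recollecting.}
{William James, ``The Principles of Psychology'', 1890}

\begin{abstract}
  A single martingale can test exchangeability only if part of the data is
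  forgotten. This paper asks how small that part can be. Say that a gambler
  forgets $b$ bits if, at every step, he can narrow the past data down to
  $2^b$ candidates. On a finite alphabet one bit is enough: a randomized
  martingale that forgets one bit attains the optimal growth rate against
  every stationary ergodic alternative. Against arbitrary alternatives, with
  $N$ observations and $d+1$ letters, the minimax loss of log capital is of
  order $N2^{-2b/d}$, up to an additive $O(\ln^2N)$. Therefore, a
  polylogarithmic loss requires about $\frac d2\log_2N$ bits, and this many
  suffice; conformal testing forgets at least about twice as many. One bit
  also suffices for testing the Gaussian model with variance 1 against IID
  alternatives. For exchangeability of continuous observations, no finite
  number of bits gives any power.
\end{abstract}

\section{Introduction}

\citet{Vovk2024} shows that pivotal and conformal testing depend in an
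essential way on forgetting. Both methods produce one process that is a
martingale under every element of the null hypothesis, and both do so by
hiding from the gambler everything that could tell him which element is true.
Is it necessary to hide so much? This paper is about the least amount of
forgetting with which one martingale can test a composite hypothesis
efficiently.

Section~\ref{sec:history} reviews earlier work, and Sect.~\ref{sec:degree}
defines the number of forgotten bits. Section~\ref{sec:lineup} introduces our
main tool: the data are shown to the gambler next to simulated decoys, and he
bets on which sequence is genuine. In Sect.~\ref{sec:one} we will see that one
decoy, and so one bit, gives the optimal growth rate when the frequencies of
the observations settle down. Section~\ref{sec:minimax} finds the trade-off
between forgetting and efficiency when they need not. Real-valued observations
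are the topic of Sect.~\ref{sec:real}, and Sect.~\ref{sec:conclusion} lists
open questions.

\section{From whether to forget to how much}
\label{sec:history}

Test supermartingales for exchangeability in the natural filtration are
powerless, even for binary data \citep{RRLK}. One remedy, used in that paper,
is element-wise testing, which takes the infimum of many martingales. The
other is to keep one martingale and reduce the filtration. Conformal testing
\citep{VNG,ALRW} is the oldest method of this kind. \citet{SR} reduce the
filtration much less, by revealing the observations in pairs, but their growth
rate is in general suboptimal. Their method is the closest precursor of ours,
and I will return to it in Sect.~\ref{subsec:known}. \citet{RR} show that
revealing the data in long blocks suffices for optimal growth when both
hypotheses are IID. \citet{CR} go in the opposite direction and turn a
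martingale in a reduced filtration into an element-wise test in the natural
one.

\citet[Sect.~8]{Vovk2024} proposes quantifying the degrees of forgetting of
the pivotal and conformal methods. I am not aware of earlier work on the
smallest degree achievable by any method.

\begin{remark}
  Several ingredients of our construction are old. Hiding real data among
  simulated data is the idea of the line-up protocol of \citet{Buja}. Hiding
  one bit per hypothesis or per subject underlies knockoffs \citep{BC} and
  masking \citep{LF}, and \citet{DRW} bet on such bits. Our weights are those
  of \citet{Knuth}, and the way we place the data among the decoys is that of
  conditional sequential Monte Carlo \citep{ADH}. The additional idea here is
  that the null odds on one hidden bit can be made exponentially long, and can
  then be steered to a value that does not depend on the unknown parameter.
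\end{remark}

\section{The degree of forgetting}
\label{sec:degree}

The observations $Z_1,Z_2,\dots$ take values in a space $\ZZ$, and $z^n$
stands for $(z_1,\dots,z_n)$. The random numbers $\tau_1,\tau_2,\dots$ are
uniform on $[0,1]$ and independent of each other and of the observations. We
write $\E^z$ for averaging over them when the data are fixed at $z$.

A \emph{record} is a sequence of messages $Y_n=f_n(Z^n,\tau^n)$, where the
$f_n$ are measurable functions with values in standard Borel spaces. The
gambler's filtration is $\FFF'_n:=\sigma(Y^n)$. As with conformal p-values, he
sees the messages but not the random numbers. A \emph{common test martingale}
for a null hypothesis is a nonnegative process $S$ with $S_0=1$ that is an
$(\FFF'_n)$-martingale under each element of the hypothesis. Common test
supermartingales are defined in the same way.

The record has \emph{ambiguity at most $m$} if there are measurable functions
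$g_{n,i}$ such that, for every data sequence and every $n$,
\begin{equation}\label{eq:list}
  z^n\in\{g_{n,1}(Y^n),\dots,g_{n,m}(Y^n)\}\quad\text{a.s.}
\end{equation}
We then say that it \emph{forgets at most $\log_2m$ bits}. This is a bound for
the whole past, not for each observation. For $m=1$ the gambler knows all the
data.

\subsection{Finite alphabets}

Until Sect.~\ref{sec:real}, $\ZZ$ consists of $d+1\ge2$ letters. For a string
$x$ of length $n$, let $K(x)$ be its vector of letter counts and
$\hat\theta(x):=K(x)/n$ be its \emph{type}. The IID measure with marginal
$\theta$ is $P_\theta$. Entropy and Kullback--Leibler divergence (in nats) are
$H$ and $D$, and $\|\cdot\|$ is the $\ell_1$ norm. We need four standard facts
\citep[Chap.~11]{CT}:
\begin{itemize}
\item there are at most $(n+1)^d$ types;
\item at least $(n+1)^{-d}e^{nH(\theta)}$ strings have a given type $\theta$;
\item $P_\theta(x)=P_{\hat\theta(x)}(x)\,e^{-nD(\hat\theta(x)\|\theta)}$;
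\item $D(\theta'\|\theta)\ge\|\theta'-\theta\|^2/2$ (Pinsker's inequality).
\end{itemize}
Given an alternative $Q$, a probability measure on data sequences, we measure
efficiency against the \emph{lower benchmark} \citep{RRLK,Vovk2024}
\[
  \LB_n:=\inf_\theta\frac{Q(z^n)}{P_\theta(z^n)}
  =Q(z^n)\,e^{nH(\hat\theta(z^n))}.
\]

\begin{remark}\label{rem:benchmark}
  No valid benchmark is much higher. Let $E_n\ge0$ be functions of $z^n$ with
  expectation at most 1 under each $P_\theta$; examples are element-wise tests
  and conformal test martingales averaged over $\tau$. The numbers
  $E_n(x)P_{\hat\theta(x)}(x)(n+1)^{-d}$, $x\in\ZZ^n$, sum to at most 1.
  Completing them to probability measures and mixing with weights
  $1/(n(n+1))$ gives one $Q$ with $\LB_n\ge E_n/(n+1)^{d+2}$ for all $n\ge1$.
\end{remark}

\subsection{How much the known methods forget}
\label{subsec:known}

The first $n$ conformal p-values are independent and uniform under every
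exchangeable measure on $\ZZ^n$, and so conditionally on each value of
$K(Z^n)$. The list in \eqref{eq:list} must therefore contain a string of every
type. Whatever the conformity measure, conformal testing has forgotten at
least $\log_2\binom{n+d}{d}=d\log_2n-O(1)$ bits by time $n$.

Revealing the data in blocks of length $k$ forgets $(k-1)\log_2(d+1)$ bits. In
particular, pairwise betting \citep{SR} on binary data forgets one bit. But
its capital at most doubles with each pair, so its growth rate is at most
$\frac12\ln2$, whereas the optimal rate against a Markov chain can be
arbitrarily close to $\ln2$.

\section{Gambling on a line-up}
\label{sec:lineup}

Fix $m\ge2$ and an alternative $Q$ under which all finite strings have
positive probability. Time is divided into \emph{rounds}. A round starts after
a time $t$ at which the record determines $z^t$; set
$Q_t(u):=Q(z^tu)/Q(z^t)$.

During the round the record displays a \emph{main string} $u$ and at most
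$m-1$ numbered strings called \emph{decoys}. All strings grow by one letter at
each step. Initially $u$ is empty and there is one empty decoy, of
\emph{weight} 1. A \emph{decoy rule} makes the following decisions as
functions of what the record has shown so far.
\begin{itemize}
\item
  Before each step it chooses at most $m-1$ new decoys, which will replace the
  current ones. For each new decoy $i$ it specifies a parent among the current
  decoys and a probability measure $q_i$ on $\ZZ$. The string $x_i$ of decoy
  $i$ will be its parent's string followed by a letter $a_i$, and its weight
  will be
  \[
    w_i:=\frac{w_{\text{parent}}}{\nu_i\,q_i(a_i)},
  \]
  where $\nu_i$ is the number of children of that parent.
\item
  After each step it may end the round, and it must do so within a bounded
  number of steps. When ending the round it may name as the \emph{match} one
  decoy $i$ with $K(x_i)=K(u)$.
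\end{itemize}
The letters depend on a hidden bit $B$, drawn at the start of the round and
equal to 1 with a probability $\epsilon\in(0,1)$.
\begin{itemize}
\item
  If $B=0$, the main string is \emph{genuine}: it receives the observations.
  The letters $a_i$ are drawn independently from the $q_i$.
\item
  If $B=1$, the main string is simulated from $Q_t$, and the initial decoy is
  genuine. At each step a uniformly chosen child of the genuine decoy becomes
  genuine and receives the observation. The other letters $a_i$ are drawn
  independently from the $q_i$.
\end{itemize}
If the genuine decoy has no children, or the chosen child's $q_i$ gives the
observation probability zero, the round is \emph{aborted}. The message at that
step only says so and lists the observations of the round. If the round ends
normally, its last message also says which string is genuine. In both cases
the data become known, and the next round can start.

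The capital changes only when a round ends with a match. Let $w$ be the weight
of the match, and set
\begin{equation}\label{eq:rho}
  \rho:=\frac{\epsilon}{1-\epsilon}\,Q_t(u)\,w.
\end{equation}
The capital is multiplied by $1+\rho/2$ if the main string is genuine, by
$1/2$ if the match is genuine, and by 1 otherwise.

\begin{lemma}\label{lem:lineup}
  Any sequence of such rounds produces a record of ambiguity at most $m$, and
  the capital is a common test martingale for all exchangeable probability
  measures.
\end{lemma}

\begin{proof}
  Inside a round the data are $z^t$ followed by one of the displayed strings,
  which proves the first claim.

  Fix an exchangeable measure, and condition on the record up to the start of
  a round. The conditional law $P$ of the future observations is their law
  given $z^t$, and so is exchangeable. Let $\eta$ be a possible history of the
  display in this round, and let $\pi(\eta)$ be the product of the numbers
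  $q_i(a_i)$ over all its steps and decoys. Then
  \begin{align*}
    \Pr(\eta,\ \text{the main string is genuine})
      &=(1-\epsilon)\,P(u)\,\pi(\eta),\\
    \Pr(\eta,\ \text{decoy $i$ is genuine})
      &=\epsilon\,Q_t(u)\,P(x_i)\,\pi(\eta)\,w_i.
  \end{align*}
  In the second line, $w_i$ removes the factors $q(a)$ along the ancestry of
  $i$ and inserts the probabilities $1/\nu$ of choosing that ancestry.

  If $\eta$ ends with a match $i$, then $P(x_i)=P(u)$, and so the second
  probability is $\rho$ times the first. The expected relative gain given
  $\eta$ is proportional to $1\cdot\rho/2-\rho\cdot1/2=0$. For all other
  $\eta$, and when the round is aborted, the gain is zero. Since $\eta$
  determines the earlier messages of the round, the expected gain given those
  messages is also zero.
\end{proof}

Until a match occurs, the null odds on $B$ depend on $P$, and the gambler does
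not bet. At a match $P$ cancels. If the decoy was drawn approximately from
$P_\theta$, then $w\approx1/P_\theta(u)$, and \eqref{eq:rho} is approximately
$\epsilon$ times the likelihood ratio for the whole round.

\begin{remark}
  Consider the example of \citet[Sect.~7]{Vovk2024}, in which $Q$ generates
  ten Bernoulli observations with parameter $0.1$ and then ten with parameter
  $0.9$. Use one round, $\epsilon=1/2$, and one decoy drawn without
  replacement from ten 0s and ten 1s. On the most likely data, ten 0s followed
  by ten 1s, the capital reaches
  $1+\frac12\,0.9^{20}\binom{20}{10}\approx1.1\times10^4$ when $B=0$. Here
  $\LB_{20}\approx1.3\times10^5$, and pairwise betting places no bets.
\end{remark}

\section{One bit is enough for stable frequencies}
\label{sec:one}

Call an infinite data sequence \emph{stable} if $\hat\theta(z^n)$ converges to
some $\theta$ and $\theta(a)>0$ for every letter $a$ that occurs in the
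sequence. Nothing is assumed about the speed of convergence.

\begin{theorem}\label{thm:one}
  For every alternative $Q$ and every $\epsilon\in(0,1)$ there are a record of
  ambiguity at most 2 and a common test martingale $S$ for exchangeability
  such that, for every stable data sequence,
  \begin{equation}\label{eq:one}
    \ln S_n\ge\ln\LB_n-o(n)\quad\text{a.s.}
  \end{equation}
  Moreover, there are $\FFF'_n$-measurable letters $\hat Z_n$ such that, for
  every data sequence, $\Pr(\hat Z_n=z_n\text{ for all }n)\ge1-\epsilon$.
\end{theorem}

By Remark~\ref{rem:benchmark}, $\LB$ can be replaced here by any given
element-wise test. The last statement says that the gambler can read all the
data as they arrive, with only probability $\epsilon$ of ever being misled. In
particular, every stopping time of the natural filtration agrees, with
probability at least $1-\epsilon$, with a stopping time that he may use.

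\begin{proof}[Proof of Theorem~\ref{thm:one}]
  Averaging $Q$ with the uniform IID measure at most halves $\LB$, so we may
  assume that all strings have positive probability. Set $K_n:=K(z^n)$ and
  \[
    \Delta(t):=t^{2/3}+\max_{n\le t}\Bigl\|K_n-\frac ntK_t\Bigr\|.
  \]
  The first message discloses $z_1$. Round $j=1,2,\dots$ starts after time
  $t=t_j$, where $t_1:=1$. It uses one decoy and the parameters
  \[
    \epsilon_j:=\frac{\epsilon}{j(j+1)},\qquad
    p:=\frac{K_t}t,\qquad
    \ell_j:=\bigl\lceil\sqrt{t\Delta(t)}\bigr\rceil.
  \]
  For the first $\ell_j$ steps $q:=p$. After that, $q$ is concentrated on the
  first letter that the decoy contains fewer times than the main string does.
  The round ends with a match at the first step, from step $\ell_j$ on, at
  which the two count vectors coincide. If this has not happened by step $t$,
  it ends then without a match.

  Lemma~\ref{lem:lineup} gives the ambiguity and the martingale property. Let
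  $\hat Z_n$ be the letter added to the main string at time $n$, or the
  disclosed observation if no letter is added. The last statement follows from
  $\sum_j\epsilon_j=\epsilon$.

  Fix a stable sequence with limit $\theta$, and let $2\gamma$ be the smallest
  positive component of $\theta$. We have $\Delta(t)=o(t)$, and so
  $t_j^{5/6}\le\ell_j=o(t_j)$. For large $t$, all positive components of $p$
  are at least $\gamma$. Let $V$ be the count vector of the first $\ell_j$
  letters of the decoy. Given $t_j=t\ge\ell_j$ and $B=0$, Hoeffding's
  inequality bounds the probability of $\|V-\ell_jp\|>t^{2/3}$ by
  $2(d+1)\exp(-2t^{1/3}/(d+1)^2)$. Since $t_j\ge j$, the Borel--Cantelli lemma
  shows that, almost surely, all sufficiently late rounds have $B=0$ and
  $\|V-\ell_jp\|\le t^{2/3}$. Consider such a round.

  Set $t':=t_{j+1}\le2t$ and $\Delta':=\Delta(t')=o(t)$. The definition of
  $\Delta'$ gives $t\|p-K_{t'}/t'\|\le\Delta'$, and then
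  \begin{equation}\label{eq:window}
    \|K_{n'}-K_n-(n'-n)p\|\le3\Delta',\qquad t\le n\le n'\le t'.
  \end{equation}
  After $\ell_j$ steps, therefore, the decoy's surplus of any letter over the
  main string is at most $4\Delta'$, and only letters with $p(a)\ge\gamma$ can
  be in surplus. From then on no surplus is created, and each observation of a
  letter in surplus reduces that surplus by 1.

  Suppose the round lasts $b_j$ further steps. If $b_j\ge1$, some letter is
  still in surplus after $b_j-1$ of them, and \eqref{eq:window} gives
  $(b_j-1)\gamma-3\Delta'\le4\Delta'$. Hence $b_j=O(\Delta(t_{j+1}))=o(t_j)$.
  It follows that all late rounds end with a match and that
  $t_{j+1}/t_j\to1$. We also have $b_j=o(\ell_{j+1})$, which implies
  \begin{equation}\label{eq:total}
    \sum_{i<j}\ell_i=t_j-o(t_j).
  \end{equation}

  The last $b_j$ steps do not change the weight, and so the weight of the
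  match satisfies
  \[
    \ln w=\sum_{a:\,p(a)>0}V(a)\ln\frac1{p(a)}
    =\ell_jH(p)+O(t^{2/3})=\ell_j\bigl(H(\theta)+o(1)\bigr).
  \]
  The round multiplies the capital by at least $\epsilon_jQ_t(u)w/2$, and
  $\ln\epsilon_j=o(\ell_j)$. Each of the finitely many early rounds multiplies
  it by at least $1/2$. Taking the product and using \eqref{eq:total}, we get
  \[
    \ln S_{t_j}\ge\ln Q(z^{t_j})+t_jH(\theta)-o(t_j).
  \]
  For $t_j\le n<t_{j+1}$ we have $S_n=S_{t_j}$, $Q(z^n)\le Q(z^{t_j})$, and
  $nH(\hat\theta(z^n))=t_jH(\theta)+o(n)$. This proves \eqref{eq:one}.
\end{proof}

\begin{corollary}\label{cor:ergodic}
  There is a common test martingale $S$ for exchangeability that forgets at
  most one bit and, under every stationary ergodic measure $\mu$, satisfies
  \[
    \lim_{n\to\infty}\frac1n\ln S_n=H(\theta)-h\quad\text{a.s.},
  \]
  where $\theta$ is the marginal of $\mu$ and $h$ is its entropy rate. No
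  common test supermartingale, for any record, has a higher growth rate.
\end{corollary}

\begin{proof}
  There is a measure $Q$ such that $-\frac1n\ln Q(Z^n)\to h$ a.s.\ under every
  stationary ergodic $\mu$ \citep{Ryabko}. Since $\mu$-almost all sequences
  are stable, Theorem~\ref{thm:one} gives
  $\liminf\frac1n\ln S_n\ge H(\theta)-h$. Conversely, for any common test
  supermartingale $S$, the $\mu$-expectation of $S_nP_\theta(Z^n)/\mu(Z^n)$ is
  at most 1. Almost surely this ratio is eventually below $n^2$. The ergodic
  and Shannon--McMillan--Breiman theorems now give
  $\limsup\frac1n\ln S_n\le H(\theta)-h$.
\end{proof}

\section{The price of unpredictable frequencies}
\label{sec:minimax}

One decoy was enough because the future frequencies could be guessed from the
past. Now fix a horizon $N\ge2$ and allow arbitrary data. Define the minimax
loss
\[
  R_N(m):=\sup_Q\ \inf_S\ \max_{z\in\ZZ^N:\,Q(z)>0}
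  \bigl(\ln\LB_N-\E^z\ln S_N\bigr),
\]
where the infimum is over all records of ambiguity at most $m$ and their
common test martingales for exchangeability.

\begin{theorem}\label{thm:minimax}
  There are constants $c,C>0$, depending only on $d$, such that, for all
  $N\ge2$ and $m\ge1$,
  \[
    c\,Nm^{-2/d}-C\ln N\ \le\ R_N(m)\ \le\ C\bigl(Nm^{-2/d}+\ln^2N\bigr).
  \]
  The lower bound continues to hold if $S$ is only required to be a
  supermartingale under the IID measures.
\end{theorem}

Thus the loss is $o(N)$ if and only if the number of forgotten bits tends to
infinity, however slowly. A loss polynomial in $\ln N$ requires
$\frac d2\log_2N-O(\ln\ln N)$ bits, and $\frac d2\log_2N$ bits suffice. The
factor $m^{-2/d}$ is the usual rate of quantization in $d$ dimensions
\citep{Zador}, and the next proposition explains why it appears.

\subsection{Lower bound}

An efficient gambler must always have a candidate for the past data whose type
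is close to the \emph{final} type.

\begin{proposition}\label{prop:lower}
  Let a record satisfy \eqref{eq:list}, and let $S$ be a common test
  supermartingale for the IID measures. For all $Q$ and $1\le T\le N$,
  \[
    \E_Q(\ln\LB_N-\ln S_N)\ge
    \frac T2\,\E_Q\min_i
    \bigl\|\hat\theta(g_{T,i}(Y^T))-\hat\theta(Z^N)\bigr\|^2-2d\ln(N+1).
  \]
\end{proposition}

\begin{proof}
  The random variable
  $\delta_\theta:=\frac T2\min_i\|\hat\theta(g_{T,i}(Y^T))-\theta\|^2$ is
  bounded and $\FFF'_T$-measurable. When $Z^T=x$, the list contains $x$, and
  so $\delta_\theta\le TD(\hat\theta(x)\|\theta)$. Hence
  \[
    \E_{P_\theta}(S_Ne^{\delta_\theta})
    \le\E_{P_\theta}(S_Te^{\delta_\theta})
    \le\sum_{x\in\ZZ^T}P_{\hat\theta(x)}(x)\,\E^xS_T\le(T+1)^d;
  \]
  in the last step, the strings of each type $\theta'$ contribute at most
  $\E_{P_{\theta'}}S_T\le1$. Grouping the strings of length $N$ by type, we
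  obtain
  \[
    \E_Q\frac{S_N\exp\delta_{\hat\theta(Z^N)}}{\LB_N}
    \le\sum_{z\in\ZZ^N}P_{\hat\theta(z)}(z)\,
       \E^z\bigl(S_N\exp\delta_{\hat\theta(z)}\bigr)
    \le(N+1)^{2d}.
  \]
  It remains to apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
  We use a changepoint with an unknown post-change distribution. Set
  $T:=\lfloor N/2\rfloor$ and $n:=N-T$. Under $Q$ the first $T$ observations
  are IID uniform, and the others are IID from a distribution drawn
  independently and uniformly from the simplex. The count vector $k$ of the
  last $n$ observations is independent of $(Z^T,Y^T)$ and uniform over its
  $\binom{n+d}d\ge n^d/d!$ values.

  Set $\lambda:=n(2m\,d!)^{-1/d}$, and suppose $\lambda\ge2$. Given
  $(Z^T,Y^T)$, the number of $k$ such that
  $\|N\hat\theta(g_{T,i}(Y^T))-K(Z^T)-k\|\le\lambda/4$ for some $i$ is at most
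  $m(\lambda/2+1)^d\le m\lambda^d=n^d/(2\,d!)$. These $k$ have probability at
  most $1/2$. The first term on the right in Proposition~\ref{prop:lower} is
  therefore at least $T\lambda^2/(64N^2)\ge cNm^{-2/d}$. If $\lambda<2$, then
  $Nm^{-2/d}$ is bounded by a constant, and it suffices that this term is
  nonnegative.
\end{proof}

\subsection{Upper bound}

We let each decoy aim at a different guess about the final count vector. As
the horizon approaches, impossible guesses are dropped and the others are
refined. Small counts need finer guesses, which is the purpose of the cubic
grids below.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
  All implicit constants depend only on $d$. As before, we may assume that $Q$
  is positive. Set $L:=8d(d+1)$, and let $r$ be the largest power of 2 with
  $(d+1)(17r)^d\le m-1$. If there is no such $r$, or $r<L$, or $N<L$, then $m$
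  or $N$ is bounded, and $S\equiv1$ suffices because
  $\ln\LB_N\le N\ln(d+1)$. So assume $r,N\ge L$, and note that
  $r^{-2}=O(m^{-2/d})$.

  \emph{Stages.}
  Set $s_j:=N8^{-j}$, and let $J$ be the largest $j$ with $s_j\ge L$. Set
  $t_j:=\lfloor N-s_j\rfloor$ for $0\le j\le J$ and $t_{J+1}:=N$. Stage
  $j\in\{1,\dots,J+1\}$ consists of the $\ell_j:=t_j-t_{j-1}$ steps after time
  $t_{j-1}$. For these $j$,
  \begin{equation}\label{eq:stages}
    s_j\ge d(d+1),\qquad 6s_j\le\ell_j\le N-t_{j-1}\le9s_j.
  \end{equation}

  \emph{Grids.}
  For $1\le j\le J$ define the increasing sequence of sets
  \[
    \Gamma_j:=\frac{s_j}r\mathbb{Z}\ \cup\
    \bigcup_{i=1}^j\bigl\{s_i(l/r)^3\bigm|l=0,\dots,r\bigr\}.
  \]
  For an integer $k\ge0$, let $[k]_j$ be the largest point of $\Gamma_j$ not
  exceeding $k$, and set $[k]_{J+1}:=k$. Then $[k]_j$ is nondecreasing in $j$
  and determines $[k]_i$ for $i<j$. Moreover,
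  \begin{equation}\label{eq:error}
    0\le k-[k]_j\le e_j(k):=\frac3r\min\bigl(s_j,\ s_j^{1/3}k^{2/3}\bigr).
  \end{equation}
  For $k\ge s_j$ this follows from the uniform grid. For $k=s_jy^3$ with $y<1$
  it follows from the $j$th cubic grid, since rounding $y$ down by at most
  $1/r$ reduces $y^3$ by at most $3y^2/r$.

  As $k$ ranges over an interval of length $9s_j$, $[k]_j$ takes at most $17r$
  values. For $j=J+1$ this is because $s_{J+1}<L\le r$. For $j\le J$, the
  interval contains at most $9r+1$ points of the uniform grid and at most
  $1+r(9s_j/s_i)^{1/3}\le1+3r2^{i-j}$ points of the $i$th cubic grid. If
  $8^{j-i}\ge r^2$, that cubic grid is part of the uniform grid, as $r$ is a
  power of 2. This leaves at most $r$ values of $i$. So the interval contains
  at most $9r+1+r+6r$ points of $\Gamma_j$, and $[k]_j$ takes at most
  $16r+2\le17r$ values.

  \emph{Urns.}
  Let $K$ be a count vector with sum $N$, let $\theta:=K/N$, and let $a^*$ be
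  its first most frequent letter. The \emph{$j$-label} of $K$ consists of
  $a^*$ and the numbers $[K(a)]_j$, $a\ne a^*$; it determines the earlier
  labels. Set $M_0:=0$,
  \[
    M_j(a):=\bigl\lfloor[K(a)]_j\,t_j/N\bigr\rfloor\quad(a\ne a^*),\qquad
    M_j(a^*):=t_j-\sum_{a\ne a^*}M_j(a),
  \]
  and $U_j:=M_j-M_{j-1}$. The vector $U_j$ depends only on the $j$-label, its
  components sum to $\ell_j$, and $\sum_jU_j=K$. For $a\ne a^*$ we have
  $U_j(a)\ge0$ by monotonicity, and $0\le t_j\theta(a)-M_j(a)\le e_j(K(a))+1$
  by \eqref{eq:error}. Since $e_{j-1}\le8e_j$,
  \begin{align}
    |U_j(a)-\ell_j\theta(a)|&\le8e_j(K(a))+1\qquad(a\ne a^*),
    \label{eq:dev1}\\
    |U_j(a^*)-\ell_j\theta(a^*)|&\le d\,(24s_j/r+1).\label{eq:dev2}
  \end{align}
  By \eqref{eq:stages} and $r\ge L$, the right-hand side of \eqref{eq:dev2} is
  at most $4s_j/(d+1)\le\ell_j\theta(a^*)$. Hence $U_j(a^*)\ge0$ as well, and
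  $U_j$ describes an urn of $\ell_j$ letters.

  \emph{The decoy rule.}
  Use one round of $N$ steps with $\epsilon:=1/N$. At the first step of stage
  $j$, create one decoy for each $j$-label of the vectors $K$ that can still
  be the final count vector of the main string. By \eqref{eq:stages} there are
  at most $(d+1)(17r)^d\le m-1$ such labels. The parent is the decoy with the
  corresponding $(j-1)$-label (the initial decoy if $j=1$). Within the stage
  there is no further branching, and the measures $q$ are those of drawing
  without replacement from the decoy's urn $U_j$.

  At time $N$, the decoy carrying the $(J+1)$-label of $K:=K(u)$ is the match.
  In stage $j$ its weight was divided by a number of children, at most
  $(N+1)^d$, and multiplied by the number of strings with count vector $U_j$.
  Therefore,
  \begin{equation}\label{eq:weight}
  \begin{split}
    \ln w&\ge\sum_j\ell_jH(U_j/\ell_j)-2d(J+1)\ln(N+1)\\
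    &=NH(\theta)-\sum_j\sum_{a:\,K(a)>0}
      \psi\bigl(U_j(a),\ell_j\theta(a)\bigr)-O(\ln^2N),
  \end{split}
  \end{equation}
  where $\psi(x,y):=x\ln(x/y)-x+y=\int_y^x\ln(\xi/y)\,\mathrm{d}\xi$.

  \emph{The loss.}
  We always have $\psi(x,y)\le(x-y)^2/y$. If $|x-y|\le2$ and $y\ge1/N$, we
  also have $\psi(x,y)\le2\ln(1+2N)$. For $a\ne a^*$, apply the first bound
  when $8e_j(K(a))\ge1$ and the second otherwise. Then \eqref{eq:dev1} and
  \eqref{eq:stages} give
  \[
    \psi\bigl(U_j(a),\ell_j\theta(a)\bigr)
    =O\left(\frac N{r^2}\min\left(\frac{s_j}{K(a)},
      \Bigl(\frac{K(a)}{s_j}\Bigr)^{1/3}\right)+\ln N\right).
  \]
  The sum of these minima over $j$ is bounded by two geometric series and is
  less than 4. For $a^*$, the first bound and \eqref{eq:dev2} give
  $O(s_j/r^2+1)$. So the double sum in \eqref{eq:weight} is
  $O(N/r^2+\ln^2N)$.

  If $B=0$, then $u=z$ and
  $\ln S_N\ge\ln(Q(z)w/(2N))\ge\ln\LB_N-O(N/r^2+\ln^2N)$. If $B=1$, then
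  $S_N\ge1/2$. The latter case has probability $1/N$, and
  $\ln\LB_N\le N\ln(d+1)$, so it adds only $O(1)$ to the expected loss.
\end{proof}

\section{Real-valued observations}
\label{sec:real}

A match is possible whenever a decoy can be steered to the same summary
(sufficient statistic) as the data. This does not require a finite alphabet,
but it does require a small summary.

\subsection{The Gaussian model with variance 1}

For the model $(\NNN_{\mu,1}^N\mid\mu\in\R)$, the main example of
\citet{Vovk2024}, pivotal testing forgets a real number, the first
observation. One bit can take its place.

\begin{proposition}\label{prop:gauss}
  Let $Q$ be IID with a density $q$ that has mean $\mu_0$, variance
  $v<\infty$, and divergence $I:=D(q\|\NNN_{\mu_0,1})<\infty$. For each
  horizon $N\ge2$ there are a record of ambiguity at most 2 and a common test
  martingale for the Gaussian model with variance 1 such that, as
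  $N\to\infty$,
  \[
    \E_Q\ln S_N\ge NI-\frac{v+3}2\ln N-O(1).
  \]
\end{proposition}

The main term is optimal: by Jensen's inequality, $\E_Q\ln S_N\le NI$ whenever
$S_N$ has expectation at most 1 under $\NNN_{\mu_0,1}^N$.

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
  By translation we may assume $\mu_0=0$. Let $\varphi$ be the standard
  Gaussian density, and let the hidden bit $B$ be 1 with probability $1/N$. At
  each step $n<N$ the record shows a pair $(u_n,x_n)$. Set
  \[
    c_n:=\frac1{N-n+1}\sum_{i<n}(u_i-x_i),\qquad n=1,\dots,N.
  \]
  If $B=0$, then $u_n:=Z_n$ and $x_n:=c_n+\xi_n$, where the $\xi_n$ are
  simulated independent standard Gaussian variables. If $B=1$, then
  $x_n:=Z_n$ and $u_n$ is simulated from $q$. The last message consists of
  $\sigma:=Z_1+\dots+Z_N$ and $B$. The ambiguity is at most 2.

  Define $u_N$ and $x_N$ by $\sum_{n\le N}u_n=\sum_{n\le N}x_n=\sigma$. Under
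  $\NNN_{\mu,1}^N$, the joint densities of $(u^{N-1},x^{N-1},\sigma)$ with
  $B=0$ and with $B=1$ are
  \[
    \frac{N-1}N\prod_{n\le N}\varphi(u_n-\mu)\prod_{n<N}\varphi(x_n-c_n)
    \quad\text{and}\quad
    \frac1N\prod_{n\le N}\varphi(x_n-\mu)\prod_{n<N}q(u_n).
  \]
  Since $u$ and $x$ have the same sum, the ratio $\rho$ of the second to the
  first does not depend on $\mu$. So we obtain a common test martingale by
  setting $S_n:=1$ for $n<N$, $S_N:=1+\rho/2$ if $B=0$, and $S_N:=1/2$ if
  $B=1$.

  Now let the data come from $Q$, and condition on $B=0$. Then $c_1=0$ and
  $c_{n+1}=c_n+(u_n-\xi_n)/(N-n)$, whence
  $\sum_{n\le N}\E c_n^2=(v+1)\sum_{i<N}1/i$. We have $x_n=c_n+\xi_n$ for
  $n<N$ and $x_N=c_N+u_N$, and in both sums the terms are independent and
  centred. Evaluating $\rho$ at $\mu=0$ gives
  \[
    \E(\ln\rho\mid B=0)=(N-1)I-\ln(N-1)-\frac{v+1}2\sum_{i<N}\frac1i.
  \]
  It remains to use $S_N\ge\rho/2$ for $B=0$ and $\Pr(B=1)=1/N$.
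\end{proof}

\subsection{Exchangeability}

For exchangeability of continuous observations, a match would be a reordering
of the data. The decoy would then have to contain some observation before it
arrives. This obstacle defeats every method, even if the lists in
\eqref{eq:list} are allowed to be countably infinite.

\begin{proposition}\label{prop:impossible}
  Let $\ZZ=[0,1]$, let the record have countable ambiguity, and let $S$ be a
  common test supermartingale for the IID measures with continuous densities.
  Then $S$ is a supermartingale under every $Q$ whose finite-dimensional
  distributions have Lebesgue densities.
\end{proposition}

In particular, under such $Q$ the probability that $S$ ever reaches $1/\alpha$
is at most $\alpha$, however far $Q$ is from being exchangeable.

\begin{proof}[Proof of Proposition~\ref{prop:impossible}]
  Fix $n\ge0$ and work under the uniform IID measure. Set
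  \[
    G(y,x,z):=\E(S_{n+1}-S_n\mid Y^n=y,\ Z^n=x,\ Z_{n+1}=z).
  \]
  Passing to $Q$ multiplies the law of $(Z^{n+1},\tau^{n+1})$ by a function of
  $Z^{n+1}$, and so does not change this conditional expectation. It suffices
  to show that $G\le0$ a.s.

  Let $\pi_y$ be the conditional law of $Z^n$ given $Y^n=y$. For almost all
  $y$ it is purely atomic. Any almost sure property of $(Y^n,Z^n)$ holds, for
  almost all $y$, at every atom $x$ of $\pi_y$. We use three such properties:
  \begin{itemize}
  \item the coordinates of $x$ are distinct;
  \item for $k\le n$, $x^k$ belongs to the list at time $k$;
  \item for $k<j\le n$, $x_j$ is not a coordinate of any string in the list at
    time $k$.
  \end{itemize}
  The last one holds because $Z_j$ is continuous and independent of $Y^k$. If
  one atom $x'$ were a nontrivial permutation of another atom $x$, we would
  have $x'_k=x_j$ for some $k<j$, contradicting the last two properties. So no
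  two atoms are permutations of each other.

  The supermartingale property under the IID measure with density proportional
  to a continuous $f\ge0$ says that, for almost all $y$,
  \begin{equation}\label{eq:f}
    \sum_x\pi_y(x)\prod_{k=1}^nf(x_k)\int_0^1G(y,x,z)f(z)\,\mathrm{d}z\le0.
  \end{equation}
  For almost all $y$, this holds simultaneously for a countable uniformly
  dense set of such $f$, and
  $\sum_x\pi_y(x)\int|G(y,x,z)|\,\mathrm{d}z<\infty$. Fix such a $y$ for which
  the properties above also hold. The class of $f\ge0$ satisfying \eqref{eq:f}
  is closed under bounded pointwise limits, and so contains all bounded
  nonnegative Borel functions.

  Given an atom $x$ and a Borel set $A$, let $f$ be 1 at the coordinates of
  $x$, be 0 at all other coordinates of atoms, and be the indicator of $A$
  elsewhere. Only the term with $x$ survives in \eqref{eq:f}, so
  $\int_AG(y,x,z)\,\mathrm{d}z\le0$. As $A$ is arbitrary, $G(y,x,\cdot)\le0$
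  almost everywhere.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

These questions remain open:
\begin{itemize}
\item
  What is the best possible remainder in \eqref{eq:one} for regular
  alternatives, such as Markov chains, and how does it depend on the
  ambiguity?
\item
  Can $\ln^2N$ be replaced by $\ln N$ in Theorem~\ref{thm:minimax}, and is
  there a sharp constant in front of $Nm^{-2/d}$?
\item
  Our records are randomized. How fast can the capital grow for deterministic
  records of bounded ambiguity?
\item
  Which online compression models behave as in Proposition~\ref{prop:gauss},
  and which as in Proposition~\ref{prop:impossible}?
\end{itemize}

Pivotal and conformal testing keep the gambler completely ignorant of the
parameter. On a finite alphabet much less is needed: he must be unable to
exclude the parameter value that will eventually fit the data best. When that
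value can be foreseen, one bit of doubt is enough.

\end{document}
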